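\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\title{A criterion for the stability of stochastic dynamic systems of a random structure with linear impulses and random concentration points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic differential equations with Markov regime switching, Lipschitz coefficients vanishing at the origin, and nondegenerate multiplicative noise. At stopping times, which may accumulate, the state is multiplied by matrices from a compact set containing the identity. Moments and matrices may depend on the past in any way. We prove that mean square stability on bounded intervals under all such impulses is equivalent to the existence of a $2$-smooth norm that none of the matrices increases. Without such a norm, suitable impulses make the solution explode almost surely in arbitrarily short time, whatever the drift and however weak the noise. If the gaps $\delta_k$ between impulses are restricted by a bound on $\sum\delta_k^{p/2}$, $1\le p\le2$, the same alternative holds with $p$-smooth norms. For a finite set of matrices and prescribed moments, we determine exactly when all solutions have a limit at the concentration point. For linear equations we also give a criterion for exponential mean square stability.
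\end{abstract}

\section{Introduction}

Stability theorems for stochastic systems with impulses usually allow only finitely many impulses in a bounded time interval. This is the case under a dwell-time condition, and also for the renewal moments studied recently in \cite{Ren}. Lukashiv, Malyk, Chepeleva and Nazarov \cite{LMCN} allowed a concentration point, $t_k\uparrow t^*<\infty$. They gave sufficient conditions for stability when the moments are deterministic, the jump sizes are summable, and the chain governing the jumps is independent of the noise. They singled out the relation between jumps and jump times as a central issue, and proposed to study random concentration points and dependence between jumps and their moments.

A simple example shows that a new effect appears once jumps may depend on the noise. Take
$$
dx_1=0,\qquad dx_2=\beta x_1\,dw,\qquad x(0)=(1,0),\qquad \beta>0,
$$
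with jumps $(x_1,x_2)\mapsto(x_1+|x_2|,0)$ at the points $t_k=2-1/k$ used in \cite{LMCN}, and put $t_0=0$. No jump increases $|x_1|+|x_2|$. Nevertheless
$$
x_1(t_n)=\prod_{k\le n}\bigl(1+\beta|w(t_k)-w(t_{k-1})|\bigr)\to\infty\quad\text{a.s.}
$$
Each impulse returns the state to a corner of the norm, where noise increases the norm to first order.

We show that lack of smoothness is the only obstruction, for impulses $x\mapsto Gx$ with $G$ taken from an arbitrary compact set $\G\ni I$ of matrices. The jumps need not be small. Assuming Lipschitz coefficients that vanish at the origin and nondegenerate multiplicative noise, we prove the following.
\begin{enumerate}
\item The system is mean square stable on bounded intervals, under all random impulses with bounded $\sum(\tau_{k+1}-\tau_k)^{p/2}$, if and only if $\G$ has a $p$-smooth Lyapunov norm. Otherwise almost sure explosion can be produced from every nonzero state (Theorems 3 and 4). For $p=2$ the gaps are unrestricted.
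\item For finite $\G$ and prescribed moments, the existence of $x(t^*-)$ for all choices of the matrices is decided by the convergence of left and right infinite products from $\G$, and by the series $\sum\sqrt{t_{k+1}-t_k}$ (Theorem 5).
\item A linear system is exponentially mean square stable under all impulses if and only if it has a Lyapunov function that is, in each regime, the square of a norm and has a Lipschitz gradient (Theorem 6).
\end{enumerate}

Several ideas come from earlier work. Without noise, boundedness of all products is equivalent to the existence of some nonincreasing norm \cite{RS}, and smoothness plays no role. That $2$-smoothness suffices for maximal inequalities is due to Pinelis \cite{Pin} and, with random contractions interposed, to van Neerven and Veraar \cite{NV}. Our estimate in Theorem 1 is of this kind, and the main contribution is its converse. The construction of a smooth norm from a martingale optimization problem follows Pisier \cite{Pis}, and the comparison of diffusions through convex functions is in the spirit of Hajek \cite{Haj}. Section 5 relies on the theory of infinite matrix products \cite{DL,BW,VEB,Vla}.

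\section{Problem statement}

Let $(\Omega,\mathfrak F,(\mathfrak F_t),\PP)$ satisfy the usual conditions. Let $w$ be a $d$-dimensional Wiener process and $\xi$ an independent Markov chain with finite state space $\mathbf Y$ and generator $(q_{ij})$, both relative to $(\mathfrak F_t)$. Between impulses the state obeys
\begin{equation}\label{sde}
dx(t)=a(t,\xi(t),x(t))\,dt+b(t,\xi(t),x(t))\,dw(t).
\end{equation}
The impulses are
\begin{equation}\label{imp}
x(\tau_k)=G_k\,x(\tau_k-),\qquad G_k\in\G,
\end{equation}
and the initial data are
\begin{equation}\label{ini}
x(0)=x_0\in\R^m,\qquad \xi(0)=i_0\in\mathbf Y.
\end{equation}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $C,c$ for positive constants that may change from line to line. The vectors $Z,Z_1,Z_2,\dots$ are independent and standard Gaussian in $\R^m$.

Throughout, $p\in[1,2]$, the set $\G$ is compact and contains $I$, and $a,b$ are measurable with
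\begin{equation}\label{lip}
a(t,i,0)=0,\quad b(t,i,0)=0,\quad |a(t,i,x)-a(t,i,y)|+|b(t,i,x)-b(t,i,y)|\le L|x-y|.
\end{equation}
For the necessity statements we also assume nondegeneracy:
\begin{equation}\label{nd}
b(t,i,x)\,b(t,i,x)^T\ge\kappa^2|x|^2I\quad\text{for some }\kappa>0.
\end{equation}

\textbf{Definition 1.} A \emph{schedule} consists of stopping times $0=\tau_0<\tau_1<\dots$ and $\mathfrak F_{\tau_k}$-measurable matrices $G_k\in\G$. The times may equal $\infty$ from some index on. If $\tau^*=\lim\tau_k$ is finite, it is a \emph{concentration point}, and the solution \emph{explodes} there if it is unbounded on $[0,\tau^*)$. Otherwise it is continued, as in \cite{DF}, from any $\mathfrak F_{\tau^*}$-measurable limit point of $x(t)$, $t\uparrow\tau^*$. The schedule may then go on with a new sequence of impulses, and so on, provided that the concentration points do not accumulate in finite time.

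Nonlinear jumps $\Delta x=g(t_k,\xi,\eta_k,x)$ driven by a chain $\eta_k$, as in \cite{LMCN}, are covered whenever $x+g\in\G x$.

We measure the concentration of a schedule by
$$
\Theta_p(t)=\sum_J|J|^{p/2},
$$
where $J$ runs over the intervals into which the impulse moments and concentration points cut $[0,t]$. Such sums go back to \cite{BT}. Note that $\Theta_2(t)=t$ for every schedule.

\textbf{Definition 2.} A norm $N$ on $\R^m$ is a \emph{Lyapunov norm} if $N(Gx)\le N(x)$ for all $G\in\G$ and all $x$. It is \emph{$p$-smooth} if
\begin{equation}\label{smooth}
N(x+y)+N(x-y)-2N(x)\le C|y|^p\qquad(|x|=1,\ y\in\R^m).
\end{equation}
Every norm is $1$-smooth.

\textbf{Definition 3.} The system \eqref{sde}--\eqref{ini} is called:

-- \emph{mean square stable under $p$-schedules} if for all $T,H>0$ there is $C$ such that, for all initial data and all schedules with $\Theta_p(T)\le H$ a.s., there is no explosion on $[0,T]$ and $\E\sup_{t\le T}|x(t)|^2\le C|x_0|^2$;

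-- \emph{asymptotically stochastically stable} under a class of schedules if all the solutions are a.s. defined for all time and tend to $0$, and if for each $\varepsilon>0$ we have $\PP\{\sup_t|x(t)|>\varepsilon\}\to0$ as $x_0\to0$, uniformly over the class.

\textbf{Theorem 1.} Let $N$ be a $p$-smooth Lyapunov norm and let $|b(t,i,x)|\le\beta|x|$, where $0<\beta\le L$. Let $\lambda_i$ be numbers, which exist by \eqref{lip}, such that $\nabla N(x)\cdot a(t,i,x)\le\lambda_iN(x)$ wherever $N$ is differentiable. There is $C_0=C_0(N,L,p)$ such that, for every schedule, no explosion occurs as long as $\Theta_p(t)<\infty$, and
\begin{equation}\label{est}
N(x(t))\le N(x_0)\exp\Bigl\{\int_0^t\lambda_{\xi(s)}\,ds+C_0\beta t+C_0\beta^p\Theta_p(t)+M(t)\Bigr\},
\end{equation}
where $M$ is a continuous martingale with $M(0)=0$ and $d\langle M\rangle\le C_0\beta^2dt$.

In particular, the system is mean square stable under $p$-schedules. If $\xi$ is irreducible with stationary law $\pi$ and $\sum_i\pi_i\lambda_i+C_0\beta+C_0\beta^pH<0$, then the system is asymptotically stochastically stable under the schedules with $\Theta_p(t)\le H(1+t)$ for all $t$.

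\textit{Proof of Theorem 1.} We smooth $N$ on the scale of the noise accumulated since the last impulse. Put $\Phi(x,r)=\E N(x+rZ)$ for $r>0$. If $|x|=1$ and $\phi$ is a subgradient of $N$ at $x$, then \eqref{smooth} gives
$$
0\le N(x+y)-N(x)-\phi\cdot y\le C|y|^p.
$$
Subtract this affine part and differentiate the Gaussian kernel. At $|x|=1$ we obtain $|\partial_r\Phi|\le Cr^{p-1}$, and all second derivatives of $\Phi$ in $(x,r)$ are $O(r^{p-2})$. Also $|\nabla_x\Phi|\le C$, and by \eqref{lip}
$$
\nabla_x\Phi(x,r)\cdot a(t,i,x)\le\E\bigl[\nabla N(x+rZ)\cdot a(t,i,x+rZ)\bigr]+Cr\le\lambda_i\Phi(x,r)+Cr.
$$
The function $N_\sigma(x)=\Phi(x,\sigma|x|)$ is positively homogeneous of degree one and is smooth for $\sigma>0$, $x\ne0$. It satisfies $N_\sigma\ge N$, and $N_\sigma\to N$ as $\sigma\to0$. For $|x|=1$ and $\sigma\le L$ the chain rule gives
$$
|\nabla N_\sigma|\le C,\quad |\partial_\sigma N_\sigma|\le C\sigma^{p-1},\quad |\nabla^2N_\sigma|\le C\sigma^{p-2},\quad \nabla N_\sigma\cdot a\le\lambda_iN_\sigma+C\sigma.
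$$

By \eqref{lip}, the origin is absorbing and can be reached only by an impulse. So consider an interval $(\tau_k,\tau_{k+1})$ on which $x\neq0$. Put $\alpha(t)=\min(1,t-\tau_k)$ and $\sigma(t)=\beta\sqrt{\alpha(t)}$. It\^o's formula yields
$$
d\ln N_{\sigma(t)}(x(t))\le\bigl(\lambda_{\xi(t)}+C\beta+C\beta^p\alpha(t)^{p/2-1}\bigr)dt+dM,\qquad dM=\frac{\nabla N_\sigma\cdot b\,dw}{N_\sigma}.
$$
The integrand of $M$ is bounded by $C\beta$, and we set it to zero after absorption or explosion. Moreover,
$$
\int_{\tau_k}^t\alpha^{p/2-1}ds\le\frac2p(t-\tau_k)^{p/2}+(t-\tau_k).
$$
At the next impulse $N(Gx)\le N(x)\le N_\sigma(x)$. Summation over $k$ proves \eqref{est} before $\tau^*$. If $\Theta_p(\tau^*)<\infty$, the right-hand side has a finite limit at $\tau^*$. Thus there is no explosion, the estimate passes to every limit point, and the argument can be repeated.

Mean square stability follows because $\E\sup_{t\le T}e^{2M(t)}$ is bounded independently of the schedule. For the last assertion, fix a small $\varepsilon>0$. The variable $\sup_t\int_0^t(\lambda_{\xi(s)}-\sum_i\pi_i\lambda_i-\varepsilon)\,ds$ is finite by the ergodic theorem and does not depend on the schedule. The exponential martingale inequality gives $\PP\{\sup_t(M(t)-\varepsilon t)>r\}\le e^{-cr}$ uniformly. Inserting both facts in \eqref{est} completes the proof.

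\textit{End of proof of Theorem 1.}

\section{Construction of the Lyapunov norm}

In this section we assume that the finite products $S$ of matrices from $\G$ are bounded. Then $\|x\|=\sup_S|Sx|$ is a Lyapunov norm, and $|x|\le\|x\|\le K|x|$ for some $K$. Put $c_0=(\E\|Z\|^2)^{1/2}$ and define
\begin{equation}\label{bell}
V_0(x)=\|x\|,\qquad U_n(x)=\max_{G\in\G}V_n(Gx),\qquad V_n(x)=\max_{1\le j\le n}\E U_{n-j}(x+j^{1/p}Z).
\end{equation}
Thus $V_n$ is the largest expected norm attainable with a budget $n$, when a Gaussian step of size $j^{1/p}$ followed by an impulse costs $j$. Let $\gamma_n=V_n(0)$.

By induction, $V_n$ and $U_n$ are convex, even and $1$-Lipschitz for $\|\cdot\|$, and $\gamma_n\le c_0n$. We have $V_n\le U_n\le V_{n+1}$, by $I\in\G$ and Jensen's inequality. Fix Borel maximizers $G(n,x)$ and $j(n,x)$ in \eqref{bell}. For $p=2$ we take $j(n,x)=1$. This is optimal because, for $j\ge2$,
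$$
\E U_{n-1}(x+Z)\ge\E V_{n-1}(x+Z)\ge\E U_{n-j}(x+Z+\sqrt{j-1}\,Z_1).
$$
The \emph{optimal chain} is given, until $n_k=0$, by
$$
j_k=j(n_k,y_k),\quad n_{k+1}=n_k-j_k,\quad y'_k=y_k+j_k^{1/p}Z_{k+1},\quad y_{k+1}=G(n_{k+1},y'_k)\,y'_k.
$$
Along this chain $V_{n_k}(y_k)$ is a martingale.

\textbf{Lemma 1.} If $F$ is convex on $\R^m$ and has polynomial growth, then
$$
F(x+y)+F(x-y)-2F(x)\le C_m\bigl(\E F(x+|y|Z)-F(x)\bigr).
$$

\textit{Proof of Lemma 1.} The left-hand side $D(y)$ is nonnegative and convex in $y$. So it is at most its average over the ball with centre $y$ and radius $|y|$. The uniform density on this ball is at most a dimensional constant times the density of $|y|Z$. Hence $D(y)\le C\,\E D(|y|Z)$.

\textit{End of proof of Lemma 1.}

\textbf{Theorem 2.} If the products from $\G$ are bounded and $\gamma_n=O(n^{1/p})$, then $\G$ has a $p$-smooth Lyapunov norm.

\textit{Proof of Theorem 2.} Using $kj$ in place of $j$ in \eqref{bell}, we get $V_{kn}(k^{1/p}x)\ge k^{1/p}V_n(x)$ by induction on $n$. So the functions $f_n(x)=n^{-1/p}V_n(n^{1/p}x)$ satisfy $f_{kn}\ge f_n$. Therefore $f_{n!}$ increases to $F=\sup_nf_n$. This function is convex, even and $1$-Lipschitz, with $\|x\|\le F(x)\le\|x\|+C$ and $F(0)>0$.

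Let $G\in\G$ and $u=j/n$. An even convex function is nondecreasing along rays from the origin, so \eqref{bell} gives
$$
\E f_n\bigl(G(x+u^{1/p}Z)\bigr)\le(1+u)^{1/p}f_{n+j}\bigl((1+u)^{-1/p}x\bigr)\le(1+u)F(x).
$$
Fix a rational $u>0$ and let $n\to\infty$ along factorials. By monotone convergence and then continuity,
$$
\E F(G(x+\sigma Z))\le(1+\sigma^p)F(x)\qquad\text{for all }\sigma\ge0.
$$
Taking $\sigma=0$, and then taking $G=I$ and using Lemma 1, we obtain
\begin{equation}\label{F}
F(Gx)\le F(x),\qquad F(x+y)+F(x-y)-2F(x)\le C_m|y|^pF(x).
\end{equation}

Let $R=2F(0)$ and let $N$ be the norm with unit ball $\{F\le R\}$. It is a Lyapunov norm by \eqref{F}. If $F(z)\ge R$, convexity on the segment $[0,z]$ gives
$$
N(z)\le1+2(F(z)-R)/R.
$$
Let $N(x)=1$ and let $\phi$ be a subgradient of $F$ at $x$. Then $|\phi|\le K$ and $\phi\cdot x\ge R/2$. For $y'\perp\phi$ both numbers $F(x\pm y')$ are at least $R$, so \eqref{F} gives $N(x+y')\le1+C|y'|^p$.

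Any $y$ can be written as $tx+y'$ with $y'\perp\phi$ and $|t|+|y'|\le C|y|$. For small $y$, homogeneity gives $N(x\pm y)\le1\pm t+C|y|^p$. Adding the two inequalities proves \eqref{smooth} for small $y$. For the remaining $y$ it follows from the triangle inequality.

\textit{End of proof of Theorem 2.}

Multiplicative noise vanishes at the origin. To exploit fast growth of $\gamma_n$ we must therefore keep the state away from $0$, and the next inequality will make this possible.

\textbf{Lemma 2.} For all $n,l\ge1$,
$$
\gamma_{n+l}\le\max_{\|z\|\le\gamma_l}V_n(z)+2c_0(n+l)^{1/p}.
$$

\textit{Proof of Lemma 2.} Start the optimal chain at $(n_0,y_0)=(n+l,0)$. Since $j_k$ is known at step $k$, the index $\nu=\min\{k:n_k-j_k<n\}$ is a bounded stopping time. By the Lipschitz property and $U_{n_\nu-j_\nu}\le U_{n-1}\le V_n$,
$$
\gamma_{n+l}=\E V_{n_\nu}(y_\nu)\le\E V_n(y_\nu)+c_0(n+l)^{1/p}.
$$
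Put $l_k=n_k-n$. For $k<\nu$ we have $1\le j_k\le l_k$, and hence
$$
V_{l_{k+1}}(y_{k+1})\le U_{l_{k+1}}(y'_k)\le V_{l_k}(y_k)+D_{k+1}.
$$
Here $D_{k+1}$ is $U_{l_{k+1}}(y_k')$ minus its conditional mean at step $k$. Its conditional variance is at most $c_0^2j_k^{2/p}$, and $\sum_{k<\nu}j_k^{2/p}\le l^{2/p}$. As $\|y_\nu\|\le V_{l_\nu}(y_\nu)\le\gamma_l+\sum_{k<\nu}D_{k+1}$, we get
$$
\E(\|y_\nu\|-\gamma_l)^+\le c_0l^{1/p}.
$$
It remains to use $V_n(y)\le\max_{\|z\|\le\gamma_l}V_n(z)+(\|y\|-\gamma_l)^+$.

\textit{End of proof of Lemma 2.}

\section{Explosion and the stability criterion}

\textbf{Theorem 3.} Assume \eqref{nd}. Suppose that the products from $\G$ are unbounded, or that they are bounded and $\sup_n\gamma_n/n^{1/p}=\infty$. Then for all initial data with $x_0\ne0$ and every $\varepsilon>0$ there is a schedule such that
$$
\sum_k(\tau_{k+1}-\tau_k)^{p/2}\le\varepsilon\qquad\text{and}\qquad\limsup_{t\uparrow\tau^*}|x(t)|=\infty\quad\text{a.s.}
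$$
For $p=2$ the moments can be taken deterministic, with each $G_k$ a Borel function of $x(\tau_k-)$.

\textit{Proof of Theorem 3.} We build the schedule in stages, as a non-anticipating functional of $(\xi,w)$. Stage $q$ has a bounded number of impulses and makes $|x|$ exceed $q$ at some time with probability at least $1-2^{-q}$. The Borel--Cantelli lemma then gives explosion.

Whenever a rule below would send the state to $0$, we apply $I$ instead. Since $0$ is absorbing, this does not lower the probability of success, so we may analyse the unmodified rules. It ensures that each stage starts at a time $\tau$ with $x(\tau)\ne0$.

Let $x^0$ denote the continuation from $\tau$ without impulses. Then
\begin{equation}\label{dens}
x^0(\tau+h)\ \text{has a density for every }h>0.
\end{equation}
Indeed, by the Bouleau--Hirsch theorem \cite[Theorem 2.3.1]{Nua}, the solution of an equation with Lipschitz coefficients has a density at positive times if its diffusion matrix is nonsingular along the path. We apply this conditionally on $\xi$ and on $w|_{[0,\tau]}$, using \eqref{nd} and the fact that $x^0$ never vanishes.

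\emph{Step 1: unbounded products.} Here any deterministic moments $t_k\uparrow t^*<\infty$ can be used. Choose products $S_r$ whose largest singular values $s_r$ tend to infinity, and unit vectors $e_r$ with $|S_rx|\ge s_r|e_r\cdot x|$. We may assume $e_r\to e$. By \eqref{dens}, $e\cdot x^0(t^*)\ne0$ a.s., so $|S_rx^0(t^*)|\to\infty$ a.s.

Fix a large $r$. Apply $I$ up to $t_n$, and then the factors of $S_r$ at the following moments. As $n\to\infty$, the resulting state tends in probability to $S_rx^0(t^*)$. A large $n$ therefore gives the required stage. From now on the products are bounded.

\emph{Step 2: choice of the budget.} Let $n\to\infty$ through the indices at which $\gamma_n/n^{1/p}$ exceeds all its earlier values. Put
$$
\theta=(n^{1/p}/\gamma_n)^{1/3},\qquad l=\lceil\theta n\rceil,\qquad n_0=n-l.
$$
Then $\theta\to0$, and $\theta n\to\infty$ because $\gamma_n\le c_0n$. For $k\le n$ we have $\gamma_k\le(k/n)^{1/2}\gamma_n$. So for large $n$
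\begin{equation}\label{rec}
\gamma_l\le\sqrt{2\theta}\,\gamma_n,\qquad\gamma_{n_0}\le(1-\theta/2)\gamma_n.
\end{equation}
By Lemma 2 there is $z$ with $|z|\le\sqrt{2\theta}\,\gamma_n$ and
$$
V_{n_0}(z)\ge(1-2c_0\theta^3)\gamma_n\ge(1-\theta/8)\gamma_n.
$$
Separate $z$ from the open, convex, symmetric set $\{V_{n_0}<(1-\theta/8)\gamma_n\}$. This gives a unit vector $e_n$ such that
\begin{equation}\label{slab}
|e_n\cdot y|\ge\sqrt{2\theta}\,\gamma_n\quad\Longrightarrow\quad V_{n_0}(y)\ge(1-\theta/8)\gamma_n.
\end{equation}
Passing to a subsequence, we assume $e_n\to e$.

\emph{Step 3: the rule.} Fix $R>2Kq$, and fix $h>0$ with $h^{p/2}\le\varepsilon2^{-q-1}$. Wait until $\tau+h$, apply $I$, and renumber this moment as $\tau_0$. Put
$$
\varrho=R/\gamma_n,\qquad s=\kappa\theta R/(4K).
$$
As long as $n_k\ge1$, set
\begin{gather*}
j_k=j\bigl(n_k,x(\tau_k)/\varrho\bigr),\qquad n_{k+1}=n_k-j_k,\\
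\tau_{k+1}=\tau_k+\bigl(\varrho j_k^{1/p}/s\bigr)^2,\qquad G_{k+1}=G\bigl(n_{k+1},x(\tau_{k+1}-)/\varrho\bigr).
\end{gather*}
These gaps satisfy
$$
\sum_k(\tau_{k+1}-\tau_k)^{p/2}=(\varrho/s)^pn_0\le(4K\theta^2/\kappa)^p,
$$
which is at most $\varepsilon2^{-q-1}$ for large $n$. Their total length is at most $(4K\theta^2/\kappa)^2$.

\emph{Step 4: the rule succeeds.} For $\tau_k\le t<\tau_{k+1}$ define
$$
u(t,x)=\varrho\,\E_ZU_{n_{k+1}}\Bigl(\frac{x+s\sqrt{\tau_{k+1}-t}\,Z}{\varrho}\Bigr),\qquad Y(t)=u(t,x(t)),
$$
where the expectation is over $Z$ only. On this interval $u$ is known at time $\tau_k$. It is smooth, convex in $x$, and satisfies $|\nabla u|\le K$ and $\partial_tu+\frac12s^2\Delta u=0$.

By the choice of $j_k$ and $G_{k+1}$, we have $Y(\tau_k)=\varrho V_{n_k}(x(\tau_k)/\varrho)$, and $Y$ is continuous across impulses. At the end of the stage $Y=\|x\|$. It\^o's formula gives
\begin{equation}\label{ito}
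dY=\nabla u\cdot(a\,dt+b\,dw)+\tfrac12\operatorname{tr}\bigl((bb^T-s^2I)\nabla^2u\bigr)\,dt.
\end{equation}
By \eqref{dens}, $e\cdot x(\tau_0)\ne0$ a.s., and $x(\tau_0)$ does not depend on $n$. Hence \eqref{slab} shows that
$$
\PP\{Y(\tau_0)\ge(1-\theta/8)R\}\to1.
$$

Stop at the first time $\zeta$ at which $\|x\|\ge R/2$, or $Y\le(1-\theta/4)R$, or the stage ends. By convexity and \eqref{rec},
$$
u(t,0)\le u(\tau_k,0)\le\varrho\gamma_{n_k}\le(1-\theta/2)R.
$$
Before $\zeta$ we therefore have $\|x(t)\|\ge Y(t)-u(t,0)\ge\theta R/4$. So $bb^T\ge s^2I$ by \eqref{nd}, and the last term of \eqref{ito} is nonnegative.

The other terms of \eqref{ito} have integrands bounded by $KLR$ and act for a time $O(\theta^4)$. By Doob's inequality, their integral stays below $\theta R/8$ in absolute value with probability tending to one. Hence $\PP\{Y(\zeta)>(1-\theta/4)R\}\to1$. On this event $\|x(\zeta)\|\ge R/2$, because $Y=\|x\|$ at the end of the stage. Thus $|x(\zeta)|>q$, and a large $n$ gives the required stage.

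For $p=2$ we have $j_k=1$, so the moments are deterministic and $G_k$ depends only on $k$ and $x(\tau_k-)$.

\textit{End of proof of Theorem 3.}

\textbf{Theorem 4.} Under \eqref{lip} and \eqref{nd}, the following are equivalent for each $p\in[1,2]$:

1) $\G$ has a $p$-smooth Lyapunov norm;

2) the products from $\G$ are bounded and $\gamma_n=O(n^{1/p})$;

3) the system \eqref{sde}--\eqref{ini} is mean square stable under $p$-schedules;

4) for some $\mu\ge0$, the system with drift $a-\mu x$ is asymptotically stochastically stable under the schedules with $\Theta_p(t)\le1+t$ for all $t$.

If these conditions fail, the conclusion of Theorem 3 holds.

\textit{Proof of Theorem 4.} Theorem 2 gives 2)$\Rightarrow$1), and Theorem 1 gives 1)$\Rightarrow$3). If $x$ solves the system with drift $a-\mu x$, then $e^{\mu t}x$ solves a system satisfying \eqref{lip} with the same $L$ and the same schedule. So under 1) the estimate \eqref{est} holds with an extra factor $e^{-\mu t}$ and with constants independent of $\mu$. This gives 4) for large $\mu$.

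If 2) fails, apply Theorem 3 with $\varepsilon=1/2$, for any $\mu$, and use no impulses after $\tau^*$. Then $\tau^*\le1/2$ and $\Theta_p(t)\le\frac12+t^{p/2}\le1+t$. The solution explodes, so 3) and 4) fail.

\textit{End of proof of Theorem 4.}

\textbf{Remark 1.} Let $\G$ consist of all contractions of the $\ell^r$ norm on $\R^2$, $1\le r<\infty$. Rank-one contractions carry any unit vector to any other, so every Lyapunov norm is a multiple of the $\ell^r$ norm. The conditions of Theorem 4 then hold exactly for $p\le\min(r,2)$. The case $r>2$ shows that quadratic Lyapunov functions would not suffice for the criterion.

\section{Passage through a concentration point}

A bounded solution need not have a limit at a concentration point. For finite $\G$ this question also has an exact answer. Following \cite{DL}, call $\G$ an \emph{LCP set} if $H_k\cdots H_1$ converges for every sequence $H_k\in\G$, and an \emph{RCP set} if $H_1\cdots H_k$ always converges. We use three known facts about finite sets.

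(a) The products from an LCP or RCP set are bounded \cite{BW}.

(b) For an RCP set, $\sum_k|H_1\cdots H_{k+1}-H_1\cdots H_k|$ is bounded uniformly over all sequences (\cite{VEB}, applied to the transposes).

(c) For $\mathcal A\subset\G$ put $E_{\mathcal A}=\bigcap_{G\in\mathcal A}\ker(G-I)$ and $R_{\mathcal A}=\sum_{G\in\mathcal A}\operatorname{im}(G-I)$. If $\G$ is LCP, then $E_{\mathcal A}+R_{\mathcal A}=\R^m$ for all $\mathcal A$. If moreover all these sums are direct, then $\G$ is RCP \cite[Lemma 2.4 and Theorem 3.2]{Vla}.

\textbf{Theorem 5.} Let $\G$ be finite, let \eqref{nd} hold, let $x_0\ne0$, and fix deterministic moments $t_k\uparrow t^*<\infty$. A finite limit $x(t^*-)$ exists a.s. for every adapted choice of the $G_k$ if and only if one of the following holds:

1) $\G$ is both LCP and RCP;

2) $\G$ is LCP and $\sum_k\sqrt{t_{k+1}-t_k}<\infty$.

In case 1), the limit also exists a.s. on $\{\tau^*<\infty\}$ for every random schedule. If $\G$ is LCP and neither case holds, then some choice of the $G_k$, as Borel functions of $x(t_k-)$, causes explosion a.s.

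\textit{Proof of Theorem 5.} Put $X(t)=\int_0^t(a\,dr+b\,dw)$ and $S_{k,j}=G_k\cdots G_{j+1}$. For $k>n$,
\begin{equation}\label{duh}
x(\tau_k)=S_{k,n}\,x(\tau_n)+\sum_{j=n}^{k-1}S_{k,j}\bigl(X(\tau_{j+1})-X(\tau_j)\bigr).
\end{equation}

\emph{Step 1: sufficiency.} In case 1), summation by parts (compare \cite[Section 6]{Vla}) and (b) bound the sum in \eqref{duh} by $C\sup_{j\ge n}|X(\tau_j)-X(\tau_n)|$. The same bound for the optimal chain with $p=2$, together with Doob's inequality, gives $\gamma_n\le C\sqrt n$. By Theorems 2 and 1, $x$ is bounded before a finite $\tau^*$, so $X$ has a limit there. Hence the sum in \eqref{duh} tends to $0$ a.s. as $n\to\infty$, uniformly in $k$.

In case 2), fact (a) and Theorem 1 with $p=1$ bound $\E\sup_{t<t^*}|x(t)|^2$. So $X$ has a limit at $t^*$ and $\sum_j\E|X(t_{j+1})-X(t_j)|<\infty$. The sum in \eqref{duh} again tends to $0$ a.s., uniformly in $k$.

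In both cases $S_{k,n}x(\tau_n)$ converges as $k\to\infty$, by the LCP property. Thus $x(\tau_k)$ is a Cauchy sequence. Between impulses $x$ has the increments of $X$, so $x(\tau^*-)$ exists.

\emph{Step 2: necessity of LCP.} Unbounded products are excluded by Step 1 of the proof of Theorem 3. Suppose that the products are bounded and that a sequence $H_k\cdots H_1$ has limit points $S'\ne S''$. Apply $I$ up to $t_n$ and then $G_{n+k}=H_k$.

These matrices are deterministic. So the It\^o isometry and Gronwall's lemma bound $\E|x(t)|^2$ on $[0,t^*)$, uniformly in $n$, and the sum in \eqref{duh} has second moment at most $C(t^*-t_n)$. If $x(t^*-)$ exists a.s., Fatou's lemma gives
$$
\E|(S'-S'')\,x^0(t_n)|^2\le C(t^*-t_n),
$$
where $x^0$ is the solution without impulses. If this held for all $n$, then $(S'-S'')x^0(t^*)=0$ a.s., contrary to \eqref{dens}.

\emph{Step 3: explosion.} Let $\G$ be LCP but not RCP, and let $\sum\sqrt{\delta_j}=\infty$, where $\delta_j=t_{j+1}-t_j$. By (c), some $\mathcal A$ satisfies $\dim R_{\mathcal A}>m-\dim E_{\mathcal A}$. The average $\bar G$ of $\mathcal A$ fixes $E_{\mathcal A}$, so the row vectors fixed by $\bar G$ form a space of dimension at least $\dim E_{\mathcal A}$. They cannot all annihilate $R_{\mathcal A}$. Hence there is a unit row vector $\phi$ with
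\begin{equation}\label{phi}
\sum_{G\in\mathcal A}\phi(G-I)=0,\qquad \chi:=\phi(G'-I)\ne0\ \text{ for some }G'\in\mathcal A.
\end{equation}
It follows that $\max_{G\in\mathcal A}|\phi Gx|\ge|\phi x|+c|\chi x|$, with $c=1/\#\mathcal A$.

We again work in stages, with the conventions of Theorem 3. Fix a level $R$ and $\eta>0$. By \eqref{dens}, choose $\rho>0$ with $\PP\{|\phi x^0(t^*)|>3\rho\}>1-\eta$. Apply $I$ up to $t_n$, and afterwards the matrix $G\in\mathcal A$ that maximizes $|\phi Gx|$. Then
$$
|\phi x(t_k)|\ge|\phi x(t_n)|+\int_{t_n}^{t_k}\epsilon(t)\,\phi\,dX(t)+c\sum_{j=n+1}^k|\chi x(t_j-)|,
$$
where $\epsilon(t)=\operatorname{sgn}\phi x(t_j)$ on $(t_j,t_{j+1}]$. For large $n$, with probability at least $1-2\eta$, we have $|\phi x(t_n)|\ge2\rho$ and the integral stays above $-\rho$ until $|x|$ reaches $R$. If on this event $|x|$ stays below $R$ on $[t_n,t^*)$, then
\begin{equation}\label{bad}
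\rho\le|x(t_j)|\le R\ \text{ for all }j\ge n,\qquad\sum_j|\chi x(t_j-)|<\infty.
\end{equation}

The event \eqref{bad} is null. Indeed, given the past at $t_j$ with $\rho\le|x(t_j)|\le R$,
$$
\chi x(t_{j+1}-)=\chi x(t_j)+\int_{t_j}^{t_{j+1}}\chi\,b(t,\xi(t),x(t_j))\,dw+O_{L^2}(\delta_j).
$$
Given also $\xi$, the integral is Gaussian with variance at least $\kappa^2\rho^2|\chi|^2\delta_j$. So the conditional mean of $\min(1,|\chi x(t_{j+1}-)|)$ is at least $c\sqrt{\delta_j}-C\delta_j$. These lower bounds have infinite sum. By L\'evy's conditional Borel--Cantelli lemma, the two properties in \eqref{bad} are a.s. incompatible.

Thus $|x|$ reaches $R$ before some deterministic $t_k$ with probability at least $1-3\eta$. This is the required stage.

\textit{End of proof of Theorem 5.}

\textbf{Remark 2.} The explosion in Step 3 used only property \eqref{phi} of the matrices. Consider, for instance, consensus impulses: a finite set $\G$ of row-stochastic matrices whose average is irreducible, with stationary row vector $\phi$. If every $G$ preserves $\phi$, then $(\sum_i\phi_ix_i^2)^{1/2}$ is a $2$-smooth Lyapunov norm, and no schedule causes explosion. Otherwise \eqref{phi} holds, while the maximum norm is a Lyapunov norm. Under \eqref{nd}, explosion from $x_0\neq0$ at prescribed moments is then possible exactly when $\sum\sqrt{t_{k+1}-t_k}=\infty$.

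\section{Exponential stability of a linear stochastic system of random structure}

Let $a(t,i,x)=A_ix$, and let $b(t,i,x)=b(i,x)$ be linear in $x$. Between impulses, the weak infinitesimal operator is
$$
(\mathcal Lv)(i,x)=\nabla v(i,x)\cdot A_ix+\tfrac12\operatorname{tr}\bigl(bb^T\nabla^2v(i,x)\bigr)+\sum_jq_{ij}v(j,x).
$$

\textbf{Theorem 6.} For a linear system satisfying \eqref{nd}, the following are equivalent:

1) there are $C,c>0$ such that, for all schedules and initial data, there is no explosion and $\E|x(t)|^2\le Ce^{-ct}|x_0|^2$;

2) there are Lyapunov norms $N_i$, $i\in\mathbf Y$, such that the functions $v(i,x)=N_i(x)^2$ have Lipschitz gradients and $\mathcal Lv\le-|x|^2$ for all $i$ and almost all $x$.

\textit{Proof of Theorem 6.} Assume 2), and choose $c>0$ with $cv\le|x|^2$. Since $\nabla^2v$ is bounded, the mollification $v_\varepsilon$ on scale $\varepsilon\le1$ satisfies $\mathcal Lv_\varepsilon\le-|x|^2+C\varepsilon(1+|x|)$. Apply It\^o's formula between impulses and let $\varepsilon\to0$. As impulses do not increase $v$, the process $W(t)=e^{ct}v(\xi(t),x(t))$ stopped at any $\tau_k$ is a nonnegative supermartingale.

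The maximal and upcrossing inequalities hold uniformly in $k$. So $W$ has a finite limit at $\tau^*$, and there is no explosion. The time $\tau^*$ is predictable, so $\xi$ a.s. does not jump there, and this limit equals $W(\tau^*)$ for any choice of the limit point. Fatou's lemma and repetition of the argument give $\E W(t)\le W(0)$, which is 1).

Assume 1). We adapt the classical integral construction \cite{Kha} and put
$$
v(i,x)=\sup\E_{i,x}\int_0^\infty|x(t)|^2dt\le C|x|^2.
$$
The supremum is over schedules that have a bounded number of impulses and are functionals of $(\xi,w)$. For each of them the solution is linear in $x$, so the expectation is a positive definite quadratic form. Hence $\sqrt{v(i,\cdot)}$ is a norm.

These forms are uniformly bounded, so finitely many schedules suffice to approximate $v$ within $\varepsilon|x|^2$. Wait for a time $h$, apply $G$, and continue with the best of these schedules. Letting $\varepsilon\to0$ gives
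$$
v(i,x)\ge\E\Bigl[\int_0^h|x^0(t)|^2dt+v\bigl(\xi(h),Gx^0(h)\bigr)\Bigr].
$$
As $h\to0$ we get $v(i,Gx)\le v(i,x)$. Now take $G=I$, and let $x^i$ be the solution with the regime frozen at $i$. Separating the event that $\xi$ jumps before $h$, we obtain, uniformly on $|x|=1$,
\begin{equation}\label{dp}
\E v(i,x^i(h))-v(i,x)+h\sum_jq_{ij}v(j,x)\le-h+o(h).
\end{equation}
We have $x^i(h)=x+b(i,x)w(h)+O_{L^2}(h)$. By \eqref{nd}, convexity and \eqref{dp},
$$
\E v(i,x+\kappa\sqrt h\,Z)\le\E v\bigl(i,x+b(i,x)w(h)\bigr)\le v(i,x)+Ch.
$$
Lemma 1 and homogeneity now give $v(i,x+y)+v(i,x-y)-2v(i,x)\le C|y|^2$ for all $x,y$. A convex function with this property has a Lipschitz gradient. The gradient is differentiable at almost every $x$, and at such points Taylor's formula and homogeneity turn \eqref{dp} into $\mathcal Lv\le-|x|^2$.

\textit{End of proof of Theorem 6.}

\section{Model example}

Let $\G=\{I,G_+,G_-\}$, where $G_\pm(x_1,x_2)=(x_1\pm x_2,0)$. A product of the matrices $G_\pm$ equals its rightmost factor, so $\G$ is LCP but not RCP (compare \cite[Section 2]{Vla}). By Theorem 5, every system satisfying \eqref{lip} and \eqref{nd} can be made to explode along $t_k=2-1/k$.

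The role of dependence can be seen in an explicitly solvable equation, which has degenerate noise:
$$
dx_1=-\mu x_1\,dt,\qquad dx_2=-\mu x_2\,dt+\beta x_1\,dw,\qquad x(0)=(1,0),\qquad\beta>0.
$$
Let $\Delta_k=w(t_k)-w(t_{k-1})$. At $t_k$ apply the matrix with sign $\eta_k=\zeta_k\operatorname{sgn}\Delta_k$, where the $\zeta_k$ are independent signs with mean $\rho$, independent of $w$. For every $\rho$ the $\eta_k$ are independent fair signs, and $\rho$ measures only their correlation with the noise. We have
$$
x_1(t_n)=e^{-\mu t_n}\prod_{k\le n}(1+\beta\eta_k\Delta_k),\qquad\E\,\eta_k\Delta_k=\rho\sqrt{2(t_k-t_{k-1})/\pi}.
$$
The series $\sum(\eta_k\Delta_k-\E\,\eta_k\Delta_k)$ and $\sum\Delta_k^2$ converge a.s. So for $t_k=2-1/k$ the sequence $n^{-\rho\beta\sqrt{2/\pi}}\,x_1(t_n)$ has a finite nonzero limit.

Case 1. If $\rho=0$, the chain $\eta$ is independent of $w$, and the solution has a finite limit at $t=2$.

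Case 2. If $\rho>0$, however small, then $|x_1(t)|$ grows like $(2-t)^{-\rho\beta\sqrt{2/\pi}}$, for every damping $\mu$.

Case 3. If instead $t_k=2-k^{-\alpha}$ with $\alpha>1$, then $\sum|\Delta_k|<\infty$ a.s. The limit at $t=2$ is then finite for every choice of signs.

\section{Discussion}

The criterion of Theorem 4 involves neither the drift, nor the regime process, nor the intensity of the noise. These affect the long-time behaviour, as in Theorems 1 and 6, but they cannot compensate for the absence of a smooth Lyapunov norm. In particular, the stabilization by noise discussed in \cite{LMCN} gives no protection in that case. When the products are bounded, the instability comes from the dependence of the impulses on the noise. For deterministic impulses $\E|x(t)|^2$ stays bounded before $t^*$, as Step 2 of the proof of Theorem 5 shows.

The results have three restrictions. The necessity statements use \eqref{nd}. The jumps must lie in the linear inclusion \eqref{imp}, so our class neither contains nor is contained in the class of summable jumps of \cite{LMCN}. Finally, for $1<p<2$ the moments constructed in Theorem 3 may be random, and we do not claim that deterministic moments suffice.

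\section{Conclusion}

For linear impulses and nondegenerate multiplicative noise, we have found the exact relation between jumps and jump times at a random concentration point. Gaps with a bounded sum of $p/2$-th powers preserve mean square stability precisely when the jumps have a $p$-smooth Lyapunov norm. Otherwise such gaps allow almost sure explosion. For finitely many matrices and prescribed moments, passage through the concentration point is decided by the LCP and RCP properties and one series.

A natural next problem is to find the corresponding criterion for degenerate noise, where smoothness should be needed only in the directions that the noise can reach.

\end{document}
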